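# Synthetic Control with Weight Uncertainty: A Short Proof of Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control weights can be non-unique and can change after treatment. Koo and Guo (2025) therefore study the weight-robust treatment effect, the plausible effect nearest to zero. Their main inferential theorem states that a union of Wald intervals, computed from randomly perturbed optimization problems, covers this target. We give a short, self-contained proof. A perturbation needs vanishing error only in the coefficients of the constraints, while a fixed small error in the objective is harmless. The expected number of such perturbations diverges, so compactness and positivity of the Gaussian density suffice. The same argument treats zero and positive weight shifts, permits a singular second-moment matrix, and removes the lower bound on the tuning constant.

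## 1 Introduction

A synthetic control predicts the untreated outcome of a treated unit by a convex combination of control units (Abadie et al., 2010). When several weight vectors are plausible, they generate an interval of treatment effects. Koo and Guo (2025), henceforth KG, define the *weight-robust treatment effect* $\tau^*$ by a worst-case criterion and identify it as the point of this interval nearest to zero.

The natural estimator of $\tau^*$ need not be asymptotically normal. KG instead draw $M$ Gaussian perturbations of the estimated optimization problem, attach a Wald interval to each, and take a filtered union. Their Theorem 5 proves coverage when the weight-shift tolerance $\lambda$ is positive, and their Theorem 9 treats $\lambda=0$. The proofs pass through their Theorem 8, Proposition 2 and Lemmas 2–9, which carry out two tasks.

- **Recovering every coefficient.** Some perturbation must approximate all $p$ population coefficients at rate $M^{-1/p}$. At this rate the expected number of successes stays bounded as $M\to\infty$. The perturbation density must therefore be controlled uniformly in the sample sizes, and the tuning constant must exceed a threshold.
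- **Comparing minimizers.** The perturbed and population minimizers of a degenerate quadratic program are compared through two intermediate programs, separately for $\lambda>0$ and $\lambda=0$.

We show that neither task is needed for coverage.

### 1.1 Our Results and Contributions

Only $d=p-N-1$ of the coefficients enter the constraints, where $N$ is the number of controls. These must be matched to within the constraint slack $\rho_M\asymp M^{-1/p}$. The other $N+1$ coefficients enter the objective, and their errors can be absorbed by the unused part of the Wald interval, which does not shrink with $M$.

The successful perturbations thus fill a set of volume of order $\rho_M^d$, and $M\rho_M^d\to\infty$. Any positive lower bound on the density now suffices, however it depends on the data.

Our contributions are as follows.

1. We prove KG's coverage theorem, for their unmodified procedure, in three elementary steps (Theorem 2 and Appendix A.2). No result of KG is assumed.
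2. The proof needs weaker hypotheses. It allows every $\lambda\ge0$, every positive tuning constant and perfectly collinear controls, and it uses only coordinatewise asymptotic normality.

Like KG's theorem, Theorem 2 sends $M$ to infinity first. As a supplement, Appendix C shows that for $\lambda>0$ the argument also applies when $M$ and the sample sizes grow together.

### 1.2 Other Related Works

**The original analysis.** KG is the closest work, and we know of no other proof of their coverage theorem. The estimand, its identification and the procedure are theirs. We also borrow two devices from them. Their proof of the estimation rate (their Theorem 4) sandwiches a feasible set and compares interval endpoints, and we apply this to the perturbed problems. Their Proposition 2 passes the eigenvalue filter by approaching the population matrix from the positive semidefinite side, as we do. The new ingredient here is the use of two different accuracies, which makes uniform density estimates and quantitative stability bounds unnecessary.

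**Perturbation-based inference.** The idea that one of many random draws nearly recovers the truth appears in Guo (2024) and in the repro samples method of Xie and Wang (2024). Zheng et al. (2025) remark that the perturbation law needs only to be sufficiently diffuse. Spending a small part of the error probability on a confidence region for nuisance parameters is classical; see Berger and Boos (1994).

**Relaxed constraints.** Relaxing estimated constraints by more than their estimation error is the set-expansion device of Chernozhukov et al. (2007). Voronin (2025) discusses its use for linear programs without a strictly feasible point. This device is what lets us include $\lambda=0$.

**Notation.** We write $\Delta^N$ for the probability simplex, $\|A\|_{\max}$ for the largest absolute entry of $A$, and $A\succeq0$ for positive semidefiniteness. A symmetric matrix is identified with the vector $\operatorname{vecl}(A)$ of its lower-triangular entries. The upper $q$ quantile of $\mathcal N(0,1)$ is $z_q$.

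## 2 Setup and Robust Identification

Let $Y_t$ be the observed outcome of the treated unit and $X_t\in\mathbb R^N$ the outcomes of the controls, with $N$ fixed. There are $T_0\ge2$ periods before treatment and $T_1\ge2$ after it. Define

$$
\Sigma=\frac1{T_0}\sum_{t\le T_0}\mathbb E X_tX_t^\top,\quad
\gamma=\frac1{T_0}\sum_{t\le T_0}\mathbb E X_tY_t,\quad
\mu_Y=\frac1{T_1}\sum_{t>T_0}\mathbb E Y_t,\quad
\mu=\frac1{T_1}\sum_{t>T_0}\mathbb E X_t .
$$

These quantities may depend on $T_0$ and $T_1$. In KG's model, $Y_t=X_t^\top\beta^{(0)}+u_t$ for $t\le T_0$, where $\beta^{(0)}\in\Delta^N$ and $\mathbb E X_tu_t=0$. We use only two consequences: $\Sigma\succeq0$ and $\gamma=\Sigma\beta^{(0)}$.

For $\lambda\ge0$, the plausible weights and the effects they imply are

$$
\Omega(\lambda)=\{\beta\in\Delta^N:\|\gamma-\Sigma\beta\|_\infty\le\lambda\},\qquad
\tau(\beta)=\mu_Y-\mu^\top\beta,\qquad
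I(\lambda)=\tau(\Omega(\lambda)).
\tag{1}
$$

The set $\Omega(\lambda)$ is compact and convex and contains $\beta^{(0)}$. Hence $I(\lambda)$ is a non-empty compact interval, which we write as $[L,U]$. The weight-robust treatment effect is

$$
\tau^*=\operatorname*{arg\,max}_{t\in\mathbb R}\ \min_{\beta\in\Omega(\lambda)}\{2t\,\tau(\beta)-t^2\}.
\tag{2}
$$

The expression in braces is KG's reward: the reduction in post-treatment mean squared error obtained by allowing an effect $t$.

The point of an interval $[a,b]$ nearest to zero is

$$
\pi(a,b)=\max\{a,\min\{0,b\}\}.
\tag{3}
$$

By this formula, moving each endpoint by at most $\varepsilon$ moves $\pi$ by at most $\varepsilon$.

**Theorem 1** (KG, Theorems 1–3). *The maximizer in (2) is unique and equals $\pi(L,U)$. Moreover, $\tau^*x\ge(\tau^*)^2$ for every $x\in I(\lambda)$. In particular, if the true effect lies in $I(\lambda)$, then $\tau^*$ has neither the opposite sign nor a larger magnitude.*

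This is a scalar form of the characterization of maximin effects by Meinshausen and Bühlmann (2015). For completeness, Appendix A.1 gives the proof.

## 3 Perturbation-based Inference

We now restate KG's procedure. Collect the coefficients in

$$
\theta=(\mu_Y,\mu,\operatorname{vecl}(\Sigma),\gamma)\in\mathbb R^p,\qquad p=N+1+d,\qquad d=N(N+3)/2 .
$$

The last $d$ coordinates define the constraints in (1). Let $\widehat\theta$ be the corresponding vector of sample averages, with first coordinate $\widehat\mu_Y$.

Let $\widehat V_Y,\widehat V_\mu,\widehat V_\Sigma,\widehat V_\gamma$ be positive semidefinite estimators of the covariances of the four blocks of $\widehat\theta$. Denote their diagonal entries, in order, by $s_1^2,\dots,s_p^2$. Fix $\alpha_0\in(0,0.01]$ and $\alpha\in(\alpha_0,1)$, and put

$$
\kappa=z_{\alpha_0/(2p)},\qquad z=z_{(\alpha-\alpha_0)/2}.
$$

**Step 1: Perturbation.** Given the data, draw $\theta^{[1]},\dots,\theta^{[M]}$ independently from $\mathcal N(\widehat\theta,\widehat K)$, where

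$$
\widehat K=\operatorname{blockdiag}\big(\widehat V_Y,\ \widehat V_\mu+\|\widehat V_\mu\|_{\max}\mathbf I,\ \widehat V_\Sigma+\|\widehat V_\Sigma\|_{\max}\mathbf I,\ \widehat V_\gamma+\|\widehat V_\gamma\|_{\max}\mathbf I\big).
\tag{4}
$$

For a slack $\rho_M>0$, the components of $\theta^{[m]}$ define

$$
\Omega^{[m]}=\{\beta\in\Delta^N:\|\gamma^{[m]}-\Sigma^{[m]}\beta\|_\infty\le\lambda+\rho_M\},\qquad
\ell_m(\beta)=\mu_Y^{[m]}-(\mu^{[m]})^\top\beta .
$$

If $\Omega^{[m]}$ is non-empty, let $\beta^{[m]}$ minimize $\ell_m^2$ over it, and set $\widehat\tau^{[m]}=\widehat\mu_Y-(\mu^{[m]})^\top\beta^{[m]}$. Write $\ell_m(\Omega^{[m]})=[L_m,U_m]$. Every minimizer satisfies $\ell_m(\beta^{[m]})=\pi(L_m,U_m)$, so

$$
\widehat\tau^{[m]}=\pi(L_m,U_m)+\widehat\mu_Y-\mu_Y^{[m]}.
\tag{5}
$$

**Step 2: Filtering and aggregation.** Let $\sigma_j=\widehat K_{jj}^{1/2}\ge s_j$, and define the box

$$
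B=\{x\in\mathbb R^p:|x_j-\widehat\theta_j|\le1.1\,\kappa\sigma_j\text{ for all }j\}.
$$

Call $m$ *retained* if $\theta^{[m]}\in B$, $\Sigma^{[m]}\succeq0$ and $\Omega^{[m]}\ne\varnothing$. The confidence set is

$$
\mathrm{CI}_\alpha=\bigcup_{m\text{ retained}}\big[\widehat\tau^{[m]}-zs_1,\ \widehat\tau^{[m]}+zs_1\big].
\tag{6}
$$

KG take the slack to be

$$
\rho_M=\frac{C_1}{\sqrt{T_0}}\left[\frac{\log\min\{T_0,T_1\}}{M}\right]^{1/p}.
\tag{7}
$$

## 4 Theoretical Justification

We need only that each studentized coordinate is asymptotically normal.

**Assumption 1.** For each $j\le p$, $\mathbb P(s_j>0)\to1$ and $(\widehat\theta_j-\theta_j)/s_j\xrightarrow{d}\mathcal N(0,1)$ as $T_0,T_1\to\infty$.

KG impose the following condition, which is their Assumption 3.

**Assumption 2.** Consider any of the four blocks. Let $e$ be its estimation error, $\widehat V$ its covariance estimator, and $n$ its sample size ($T_1$ for $\mu_Y$ and $\mu$, and $T_0$ for $\Sigma$ and $\gamma$). There are non-random positive definite matrices $V$ such that $V^{-1/2}e\xrightarrow{d}\mathcal N(0,\mathbf I)$, $\|n(\widehat V-V)\|_2\xrightarrow{p}0$, and the diagonal entries of $nV$ are bounded above and away from zero.

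**Lemma 1.** *Assumption 2 implies Assumption 1.*

The main result is the following.

**Theorem 2.** *Suppose Assumption 1 holds and $\lambda\ge0$. Let $\rho_M>0$ be non-random and satisfy, for each fixed $T_0$ and $T_1$,*

$$
\rho_M\to0\quad\text{and}\quad M\rho_M^d\to\infty\qquad\text{as }M\to\infty .
\tag{8}
$$

*Then*

$$
\liminf_{T_0,T_1\to\infty}\ \liminf_{M\to\infty}\ \mathbb P(\tau^*\in\mathrm{CI}_\alpha)\ge1-\alpha .
$$

Since $d<p$, the choice (7) satisfies (8) for every $C_1>0$. Together with Lemma 1, Theorem 2 therefore contains KG's Theorems 5 and 9. It dispenses with their lower bound on $C_1$, their separate assumption on the post-treatment data, and their requirement that $\Sigma$ be nonsingular when $\lambda=0$.

**Remark 1 (Collinear controls).** Suppose that the data are i.i.d. within the pre-treatment period and within the post-treatment period, with finite fourth moments. Suppose also that each of the $p$ averaged variables has positive variance. With the usual sample covariance estimators, Assumption 1 follows from the central limit theorem and Slutsky's theorem. This remains true if two controls coincide before treatment. Theorem 2 thus covers non-unique weights with $\lambda=0$.

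## 5 Conclusion and Discussion

The union (6) covers $\tau^*$ because the set of successful perturbations shrinks in only $d$ of the $p$ directions. The proof takes $\rho_M$ to be non-random, as KG's theorem does, so it does not address their practical rule of choosing $\rho_M$ from the fraction of feasible draws. It also gives no guarantee for a particular value of $M$. KG's rates for the point estimator, the best perturbation and the interval length are separate results, which we neither use nor reprove.

# Appendix

Section A proves the two theorems and Section B proves Lemma 1. Section C contains an extension that is not needed for these results.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Put $x_0=\pi(L,U)$. Either $x_0=0$, or $x_0=L>0$, or $x_0=U<0$. In each case $x_0x\ge x_0^2$ for all $x\in[L,U]$. Hence the inner minimum in (2) equals $x_0^2$ at $t=x_0$. At any other $t$, it is at most $2tx_0-t^2=x_0^2-(t-x_0)^2<x_0^2$. ∎

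### A.2 Proof of Theorem 2

Define the event

$$
\mathcal A=\big\{|\widehat\theta_j-\theta_j|<\kappa s_j\text{ for all }j\big\}\cap\big\{|\widehat\mu_Y-\mu_Y|<zs_1\big\}.
$$

By Assumption 1 and the union bound,

$$
\liminf_{T_0,T_1\to\infty}\mathbb P(\mathcal A)\ge1-p\cdot\frac{\alpha_0}{p}-(\alpha-\alpha_0)=1-\alpha .
$$

By Fatou's lemma, it is enough to fix $T_0$, $T_1$ and a data set in $\mathcal A$, and to show that $\mathbb P(\tau^*\in\mathrm{CI}_\alpha\mid\text{data})\to1$ as $M\to\infty$. All constants and thresholds below may depend on this data set.

**Step 1: The target set.** On $\mathcal A$, the point $\theta$ is interior to $B$. Choose $\varepsilon>0$ so small that

$$
\theta+[-\varepsilon,\varepsilon]^p\subseteq B
\qquad\text{and}\qquad
|\widehat\mu_Y-\mu_Y|+3\varepsilon\le zs_1 .
\tag{9}
$$

Let $G_M$ be the set of $(\mu_Y',\mu',\operatorname{vecl}(\Sigma'),\gamma')\in\mathbb R^p$ such that

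$$
|\mu_Y'-\mu_Y|+\|\mu'-\mu\|_\infty\le\varepsilon,\qquad
\|\gamma'-\gamma\|_\infty+\|\Sigma'-\Sigma\|_{\max}\le\rho_M,\qquad
\Sigma'-\Sigma\succeq0 .
$$

For all large $M$,

$$
G_M\subseteq B\qquad\text{and}\qquad I(\lambda+2\rho_M)\subseteq[L-\varepsilon,\,U+\varepsilon].
\tag{10}
$$

The first inclusion holds once $\rho_M\le\varepsilon$. For the second, the set $F=\{\beta\in\Delta^N:\tau(\beta)\notin(L-\varepsilon,U+\varepsilon)\}$ is compact and disjoint from $\Omega(\lambda)$. If $F$ is non-empty, the minimum of $\|\gamma-\Sigma\beta\|_\infty$ over $F$ therefore exceeds $\lambda$, and so exceeds $\lambda+2\rho_M$ for large $M$.

**Step 2: A draw in $G_M$ gives coverage.** Suppose that (10) holds and $\theta^{[m]}\in G_M$. Every $\beta\in\Delta^N$ has $\|\beta\|_1=1$, so

$$
|\ell_m(\beta)-\tau(\beta)|\le\varepsilon,\qquad
\big\|(\gamma^{[m]}-\Sigma^{[m]}\beta)-(\gamma-\Sigma\beta)\big\|_\infty\le\rho_M .
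$$

The second bound gives

$$
\Omega(\lambda)\subseteq\Omega^{[m]}\subseteq\Omega(\lambda+2\rho_M).
\tag{11}
$$

In particular $\Omega^{[m]}\ne\varnothing$. Also $\theta^{[m]}\in B$ and $\Sigma^{[m]}\succeq\Sigma\succeq0$, so $m$ is retained.

By (10) and (11), the endpoints of $\tau(\Omega^{[m]})$ are within $\varepsilon$ of $L$ and $U$. Since $|\ell_m-\tau|\le\varepsilon$ on $\Delta^N$, we get $|L_m-L|\le2\varepsilon$ and $|U_m-U|\le2\varepsilon$. Now Theorem 1, (3), (5) and (9) give

$$
\begin{aligned}
|\widehat\tau^{[m]}-\tau^*|
&\le|\pi(L_m,U_m)-\pi(L,U)|+|\mu_Y^{[m]}-\mu_Y|+|\widehat\mu_Y-\mu_Y|\\
&\le2\varepsilon+\varepsilon+|\widehat\mu_Y-\mu_Y|\le zs_1 .
\end{aligned}
$$

Thus $\tau^*\in\mathrm{CI}_\alpha$.

**Step 3: Some draw lands in $G_M$.** By translation and scaling,

$$
\operatorname{Vol}(G_M)=v_N\,\varepsilon^{N+1}\rho_M^d,
\tag{12}
$$

where $v_N$ depends only on $N$. It is positive because the positive semidefinite cone has non-empty interior.

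On $\mathcal A$ every $s_j$ is positive, so $\widehat K$ in (4) is positive definite. The density of $\mathcal N(\widehat\theta,\widehat K)$ therefore has a positive minimum $f_0$ on the compact box $B$, and $f_0$ does not depend on $M$. By Step 2 and the independence of the draws, for all large $M$,

$$
\mathbb P(\tau^*\notin\mathrm{CI}_\alpha\mid\text{data})
\le\{1-f_0\operatorname{Vol}(G_M)\}^M
\le\exp\big(-f_0v_N\varepsilon^{N+1}M\rho_M^d\big).
\tag{13}
$$

The right side tends to zero by (8). ∎

## B Proof of Lemma 1

Fix a block and a coordinate $j$ in it. Then $e_j/V_{jj}^{1/2}=u^\top V^{-1/2}e$, where $u$ is the $j$th column of $V^{1/2}$ divided by $V_{jj}^{1/2}$. This is a non-random unit vector. Every subsequence has a further subsequence along which $u$ converges to a unit vector, and along it $u^\top V^{-1/2}e\xrightarrow{d}\mathcal N(0,1)$. Hence $e_j/V_{jj}^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

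Moreover, $|\widehat V_{jj}/V_{jj}-1|\le\|n(\widehat V-V)\|_2/(nV_{jj})\xrightarrow{p}0$. Thus $\mathbb P(\widehat V_{jj}>0)\to1$, and Slutsky's theorem completes the proof. ∎

## C Additional Theoretical Result: Joint Limits

Making the two uses of compactness in Section A.2 quantitative removes the iterated limit.

**Proposition 1.** *Suppose Assumption 2 holds, $\|\mu\|_\infty$ is bounded, $\lambda>0$ is fixed, and $\rho_M$ is given by (7) with any fixed $C_1>0$. Along any sequence $T_0,T_1,M\to\infty$ with $\rho_M\sqrt{\max\{T_0,T_1\}}\to0$,*

$$
\liminf\ \mathbb P(\tau^*\in\mathrm{CI}_\alpha)\ge1-\alpha .
$$

When $T_1/T_0$ is bounded, the condition on the sequence is $M/\log\min\{T_0,T_1\}\to\infty$.

*Proof.* Let $n_j$ be the sample size of coordinate $j$. The largest absolute entry of a positive semidefinite matrix lies on its diagonal. Assumption 2 therefore gives constants $0<c<C$ such that, with probability tending to one,

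$$
c\le\sqrt{n_j}\,s_j\le\sqrt{n_j}\,\sigma_j\le C\quad\text{for all }j.
\tag{14}
$$

Fix $0<\delta<\min\{0.1\kappa,z/3\}$. Let $\mathcal A_\delta$ be the event on which $\mathcal A$ and (14) hold and $|\widehat\mu_Y-\mu_Y|<(z-3\delta)s_1$. On this event, $\varepsilon=\delta c/\sqrt{T_1}$ satisfies the second condition in (9). The first condition in (9) was used only to obtain (10), which we now verify directly.

We have $\varepsilon\le0.1\kappa s_j$ for $j\le N+1$, and eventually $\rho_M\le0.1\kappa c/\sqrt{T_0}\le0.1\kappa s_j$ for $j>N+1$. Hence $G_M\subseteq B$.

For the second inclusion we contract toward a strictly feasible point, as in Robinson (1975) and KG. If $\beta\in\Omega(\lambda+2\rho_M)$, then

$$
\beta^\circ=\frac{\lambda\beta+2\rho_M\beta^{(0)}}{\lambda+2\rho_M}\in\Omega(\lambda),\qquad
|\tau(\beta)-\tau(\beta^\circ)|\le\frac{4\|\mu\|_\infty\rho_M}{\lambda}.
$$

The last bound is eventually at most $\varepsilon$. Thus (10), and with it (13), holds on all of $\mathcal A_\delta$ from some non-random point of the sequence onward.

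It remains to bound $f_0$. Each inflated block of $\widehat K$ dominates $\|\widehat V\|_{\max}\mathbf I$ and has diagonal entries at most $2\|\widehat V\|_{\max}$. The correlation matrix of $\widehat K$ therefore dominates $\mathbf I/2$, and its determinant is at most one by Hadamard's inequality. Consequently,

$$
f_0\ge(2\pi)^{-p/2}\exp\{-p(1.1\kappa)^2\}\prod_{j=1}^p\sigma_j^{-1}.
$$

By (14), the right side of (13) is at most $\exp\{-c_\delta M(\sqrt{T_0}\rho_M)^d\}$ for a non-random $c_\delta>0$. This tends to zero by (7), since $d<p$. Lemma 1 and the union bound now give

$$
\liminf\mathbb P(\tau^*\in\mathrm{CI}_\alpha)\ge\liminf\mathbb P(\mathcal A_\delta)\ge1-\alpha_0-\mathbb P\big(|\mathcal N(0,1)|\ge z-3\delta\big).
$$

Letting $\delta\downarrow0$ completes the proof. ∎
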